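# Effective versus Cumulative Pareto Regret for Multi-Objective Linear Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far regret guarantees for the multi-objective linear contextual bandit can be improved when the objectives differ from one another. Park, Ann and Oh introduced the *effective Pareto regret*, a per-round criterion meant to secure Pareto optimal total rewards, and stated a bound of $\widetilde O(d^{3/2}\sqrt T)$ for $d$ features and $T$ rounds. We determine, up to one logarithmic factor, the local minimax value of this criterion and of the Pareto gap of the total reward itself, around every non-degenerate parameter matrix. Let $k$ be $d$ minus the rank of that matrix. The effective Pareto regret is $\widetilde\Theta(k\sqrt T)$. The gap of the total reward is zero for $k=0$, but $\widetilde\Theta(d\sqrt T)$ for every $k\ge1$. Thus, for total rewards, one feature direction outside the span of the objectives restores the full cost of a single-objective bandit. The lower bound needs only one change of the arm features.

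## 1 Introduction

In a multi-objective bandit each arm returns a vector of rewards, and performance is measured through the Pareto order [3, 13, 16]. Park, Ann and Oh [14] observed that an agent can play only Pareto optimal arms and still collect a dominated total reward. They proposed to compare each played arm with *mixtures* of arms, and stated an $\widetilde O(d^{3/2}\sqrt T)$ bound on the resulting effective Pareto regret for their algorithm MOL-TS.

The rate $\widetilde O(d\sqrt T)$ is available by running a linear UCB algorithm [1] on any fixed weighted sum of the objectives. A matching lower bound follows by making all objectives identical. That argument says nothing about objectives that actually conflict, and it leaves two questions open. Can conflicting objectives push the effective Pareto regret below $d\sqrt T$? If so, does the gain carry over to total rewards, which motivated the definition?

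We answer the first question positively and the second negatively. Call the Pareto gap of the total reward the *cumulative Pareto regret*, and let $k$ be the codimension of the span of the objective parameters. The local minimax rates are as follows (Theorem 3).

| Criterion | $k=0$ | $k\ge1$ |
|---|---|---|
| Pareto regret and effective Pareto regret | $0$ | $\widetilde\Theta(k\sqrt T)$ |
| Cumulative Pareto regret | $0$ | $\widetilde\Theta(d\sqrt T)$ |

The contributions behind this table are the following.

- We prove an $\Omega(d\sqrt T)$ lower bound on cumulative Pareto regret around every non-degenerate parameter matrix with $k\ge1$ (Theorem 2). When $k<d/2$, a rule that does no learning has *zero* effective Pareto regret on the hard instances.
- We show that the separation survives when the contexts are fixed in advance. For $k\ge3$, the cumulative Pareto regret is then $\Omega(\sqrt{dkT})$.
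- We give an algorithm with effective Pareto regret $\widetilde O((k+1)\sqrt T)$ and, simultaneously, cumulative Pareto regret $\widetilde O(d\sqrt T)$ (Theorem 1). It does not know $k$. It needs a coarse estimate of the average parameter, which a short warm-up supplies if the arms span $\mathbb R^d$.

## 2 Related works

Pareto regret goes back to Drugan and Nowé [3]. Lu et al. [13] obtained $\widetilde O(d\sqrt T)$ Pareto regret for generalized linear rewards. Following [14], Ann and Oh [2] proved $\widetilde O(\sqrt T)$ effective Pareto regret for a mostly greedy algorithm, assuming that the objectives span the feature space and that each has a good arm. Elahi et al. [5] give an information-theoretic Bayesian analysis. The lower bounds of Xu and Klabjan [16] and of Guan and Xu [7] copy one objective into all coordinates.

Pareto gaps of total rewards have been studied against a fixed comparator, by Xu and Klabjan [16] for adversarial bandits and by Jiang et al. [9] for online convex optimization. Our cumulative criterion is the contextual analogue. The closest lower bound in spirit is that of Guan and Xu [8], in which a first block of rounds limits the objectives that can later excuse the agent. It concerns unstructured arms with adversarial rewards.

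Several of our tools have single-objective origins. The trade-off between regret and posterior variance on a sphere is due to Rusmevichientong and Tsitsiklis [15]. Lattimore [11] showed that adaptive covariates can make the estimation of one linear functional depend on the full dimension. Regression on randomized differences of arms comes from semiparametric bandits [6, 10]. Our penalty around an approximate maximizer is the device in Ekeland's variational principle [4].

We know of no earlier regret rate governed by the codimension of the objectives, and no earlier statistical separation between the per-round and cumulative criteria. None of our proofs uses the regret theorem of [14].

## 3 Preliminaries

### 3.1 Notations

We write $\mathcal S^L$ for the probability simplex in $\mathbb R^L$ and $\bar w=\mathbf 1/L$ for its center. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_V=\sqrt{x^\top Vx}$. Throughout, $T\ge2$,
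$$D=\max\{d,L\},\qquad \iota=\log(2LT),$$
and $c,C$ denote positive universal constants.

### 3.2 Problem settings

There are $L$ objectives, whose parameters $\theta_*^{(\ell)}$ are the columns of an unknown matrix $\Theta_*\in\mathbb R^{d\times L}$. In round $t$ the agent sees a feature vector $x_{t,a}\in\mathbb R^d$ for each arm $a$ of a finite set $\mathcal A$. It plays $a_t$ and observes $r_t=\mu_{t,a_t}+\xi_t\in\mathbb R^L$, where $\mu_{t,a}=\Theta_*^\top x_{t,a}$.

Contexts are *adaptive* unless stated otherwise: they may depend on $\Theta_*$ and on past arms and rewards. They are *oblivious* if they are fixed before the first round.

A *mixture* $\beta$ is a probability vector on $\mathcal A$. Quantities indexed by arms are extended linearly to mixtures, so that $x_{t,\beta}=\sum_a\beta_ax_{t,a}$.

### 3.3 Effective Pareto optimality

**Definition 1** (Pareto regret and effective Pareto regret [3, 14]).
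$$PR(T)=\sum_{t=1}^T\max_{a}\min_{\ell}\big(\mu^{(\ell)}_{t,a}-\mu^{(\ell)}_{t,a_t}\big),\qquad EPR(T)=\sum_{t=1}^T\max_{\beta}\min_{\ell}\big(\mu^{(\ell)}_{t,\beta}-\mu^{(\ell)}_{t,a_t}\big).$$

Consider three arms with means $(1,0)$, $(0,1)$ and $(0.7,0.7)$. None is dominated by a mixture, so alternating between the first two has zero effective Pareto regret. Yet playing the third arm throughout earns $0.2T$ more in both objectives. This motivates measuring the total directly.

### 3.4 Cumulative Pareto optimality

**Definition 2** (Cumulative Pareto regret).
$$CPR(T)=\max_{\beta_1,\dots,\beta_T}\ \min_{\ell}\ \sum_{t=1}^T\big(\mu^{(\ell)}_{t,\beta_t}-\mu^{(\ell)}_{t,a_t}\big).$$

Let $g_t(w)=\max_a w^\top(\mu_{t,a}-\mu_{t,a_t})\ge0$. The minimax theorem gives
$$EPR(T)=\sum_{t=1}^T\min_{w\in\mathcal S^L}g_t(w),\qquad CPR(T)=\min_{w\in\mathcal S^L}\sum_{t=1}^Tg_t(w).\tag{1}$$
Hence $0\le PR(T)\le EPR(T)\le CPR(T)$. The effective criterion allows a new weight in each round. The cumulative criterion allows one weight, chosen in hindsight.

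If $\Theta_*$ is known, the defect in the example is cured for free by keeping the weight fixed. We study the price of this cure when $\Theta_*$ must be learned.

## 4 Algorithm: MOL-AP

The algorithm MOL-AP (*anchored pairs*) receives a *hint* $\theta^\circ$ and an accuracy $\epsilon\in(0,1]$ with $\|\theta^\circ-\bar\theta\|\le\epsilon$, where $\bar\theta=\Theta_*\bar w$. Under Assumption 1 below, $\theta^\circ=0$ and $\epsilon=1$ is always valid.

It maintains two ridge regressions. The first is the usual one:
$$V_t=I+\sum_{i<t}x_{i,a_i}x_{i,a_i}^\top,\qquad \hat\Theta_t=V_t^{-1}\sum_{i<t}x_{i,a_i}r_i^\top,\qquad b_{t,a}=c_1\|x_{t,a}\|_{V_t^{-1}},\qquad c_1=3\sqrt{d\iota}.$$
The second uses the pairs $(z_i,y_i)$ produced below:
$$W_t=\epsilon^{-2}I+\sum_{i<t}z_iz_i^\top,\qquad \check\theta_t=W_t^{-1}\Big(\epsilon^{-2}\theta^\circ+\sum_{i<t}z_iy_i\Big).$$
Put $\Gamma_t=\log\det(\epsilon^2W_t)$ and $c_{2,t}=2\sqrt{\Gamma_t+3\iota}$. The confidence set for $\bar\theta$ is
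$$\mathcal H_t=\big\{\theta:\ \|\theta-\hat\Theta_t\bar w\|_{V_t}\le c_1,\ \ \|\theta-\check\theta_t\|_{W_t}\le c_{2,t}\big\},$$
replaced by $\{0\}$ if it is empty.

**Algorithm 1 (MOL-AP).** Set $\rho=1/(2D)$. In each round $t$:

1. *Anchor.* Let $(\tilde a_t,\tilde\theta_t)$ maximize $x_{t,a}^\top\theta+\rho b_{t,a}$ over $\mathcal A\times\mathcal H_t$.
2. *Candidates.* Let $\mathcal Z_t$ be the set of mixtures that, for at least one $\theta\in\mathcal H_t$, maximize
$$F_t(\beta,\theta)=x_{t,\beta}^\top\theta+\rho b_{t,\beta}-\rho\big\|\hat\Theta_t^\top(x_{t,\beta}-x_{t,\tilde a_t})\big\|_\infty .$$
3. *Partner.* Let $\beta_t\in\mathcal Z_t$ maximize $\|x_{t,\beta}-x_{t,\tilde a_t}\|_{W_t^{-1}}$. Set $z_t=(x_{t,\beta_t}-x_{t,\tilde a_t})/2$.
4. *Play.* Draw a uniform sign $s_t$. Play $a_t\sim\beta_t$ if $s_t=1$, and $a_t=\tilde a_t$ otherwise. Set $y_t=s_t\,\bar w^\top r_t$.

The set $\mathcal Z_t$ is compact. It contains $\tilde a_t$, which maximizes $F_t(\cdot,\tilde\theta_t)$. The algorithm serves to establish a rate, and we do not claim that it is computationally efficient.

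## 5 Regret analysis

We first state the assumptions, then treat the upper and lower bounds, and finally combine them.

### 5.1 Assumptions

**Assumption 1** (Boundedness). All features and all columns of $\Theta_*$ have norm at most $1$.

**Assumption 2** (Sub-Gaussian noise). Given everything up to and including the choice of $a_t$, each coordinate of $\xi_t$ is centered and $1$-sub-Gaussian.

These are the assumptions of [14] with unit noise scale. As there, the noise may be dependent across objectives. Under Assumption 1, the Shapley–Folkman lemma shows that restricting Definition 2 to sequences of pure arms changes $CPR(T)$ by at most $2d$.

For the local results we fix a center $\Theta_0\in\mathbb R^{d\times L}$.

**Assumption 3** (Non-degenerate center). The columns $\theta_0^{(\ell)}$ have norm at most $1/2$, and $\alpha:=\min_{w\in\mathcal S^L}\|\Theta_0w\|>0$.

If $\alpha=0$, then under $\Theta_0$ no feature vector beats another in every objective, and all three regrets vanish for every agent. We write $\sigma$ for the smallest nonzero singular value of $\Theta_0$, and
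$$\mathcal B(\Theta_0,\epsilon)=\big\{\Theta:\ \|\theta^{(\ell)}-\theta_0^{(\ell)}\|\le\epsilon\ \text{ for all }\ell\big\}.$$

### 5.2 Challenges in going below $d\sqrt T$

The usual analysis pays $\sqrt d$ for the confidence radius and another $\sqrt d$ for the elliptical potential. To replace both by $\sqrt k$, we want to regress only along the kernel of $\Theta_*^\top$, where arms tie in every objective. This kernel is unknown, and the arms need not lie near it.

The penalty in $F_t$ resolves both difficulties. It forces the *difference* $z_t$ to lie close to the kernel. By duality, it also amounts to changing the weight by at most $\rho$, which the effective Pareto regret does not charge.

Let $\mathbb E_t$ denote expectation given the history and the contexts of round $t$, and put $\bar b_t=\mathbb E_t[b_{t,a_t}]=(b_{t,\tilde a_t}+b_{t,\beta_t})/2$. Let $\mathcal E$ be the event that $\|\hat\theta^{(\ell)}_t-\theta_*^{(\ell)}\|_{V_t}\le c_1$ and $\|\check\theta_t-\bar\theta\|_{W_t}\le c_{2,t}$ for all $t\le T$ and all $\ell$.

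**Lemma 1** (One round). On $\mathcal E$, for every $t\le T$:

(a) $\|\Theta_*^\top z_t\|_\infty\le3\bar b_t/\rho$.

(b) $\mathbb E_t[\min_{w\in\mathcal S^L} g_t(w)]\le16\,c_{2,t}\|z_t\|_{W_t^{-1}}+4\rho\bar b_t$.

(c) $\mathbb E_t[g_t(\bar w)]\le7\bar b_t$.

**Theorem 1** (Regret of MOL-AP). Let Assumptions 1 and 2 hold, and let the hint be valid. Let $k\in\{0,\dots,d\}$ be such that at least $d-k$ singular values of $\Theta_*$ are at least $26D^{5/2}\sqrt\iota\,\epsilon$. Then
$$\mathbb E[EPR(T)]\le46(k+5)\,\iota\sqrt T,\qquad \mathbb E[CPR(T)]\le33\,d\,\iota\sqrt T .$$

**Corollary 1** (No hint). Suppose the agent can use the first $\lceil\sqrt T\rceil$ rounds to raise the smallest eigenvalue of $V_t$ to $\gamma\sqrt T$, for instance by cycling through a fixed basis of arms. Suppose $d-k$ singular values of $\Theta_*$ are at least $\sigma_*\in(0,1]$, and $\sqrt T\ge CD^6\iota^2/(\gamma\sigma_*^2)$. Then $\mathbb E[EPR(T)]\le C(k+1)\iota\sqrt T$ is achievable with no hint and no knowledge of $k$ or $\sigma_*$.

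The proofs are in Appendix A. Appendix B.1 shows that the rank alone, with neither a hint nor informative arms, does not suffice.

### 5.3 Why does one missing direction cost $d\sqrt T$?

From now on, $k=d-\operatorname{rank}\Theta_0$. The main case is $1\le k<d/2$. Put $n=d-k$, and rotate coordinates so that the first $n$ rows of $\Theta_0$ form a matrix $U$ of rank $n$ and the other rows vanish.

All objectives receive the same standard Gaussian noise, independently across rounds, and the same perturbation:
$$\theta_*^{(\ell)}=\theta_0^{(\ell)}+(\nu,h),\qquad \nu\in\mathbb R^n,\quad h\in\mathbb R^k.$$
The arms are the points $u$ of a finite $T^{-1/2}$-net of the unit sphere of $\mathbb R^n$. Let $m=\lfloor T/2\rfloor$. For a matrix $B\in\mathbb R^{n\times k}$ with $\|B\|\le1$, the features are
$$x_{t,u}=\tfrac12(u,0)\quad(t\le m),\qquad x_{t,u}=\tfrac12(u,-B^\top u)\quad(t>m).\tag{2}$$
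Under a weight $w\in\mathcal S^L$, arm $u$ earns $u^\top p/2$ before the switch and $u^\top(p-v)/2$ after it, where
$$p=Uw+\nu,\qquad v=Bh.$$

Within either half, an error about the parameters can be absorbed into the choice of $w$. But $v$ does not depend on $w$, so a common weight exists only if the agent shifts its play according to $v$. The second half reveals only $\nu-v$. The agent therefore needs to have learned $\nu$ during the first half.

The next lemma makes this quantitative. Let $u_t$ be the arm played in round $t$. Let $\tau$ minimize $\sum_{t\le m}\|u_t-\tau\|^2$ over unit vectors, and let $S$ be the minimum value, which measures exploration in the first half. Define $\tau'$ in the same way from rounds $m+1,\dots,2m$. Put
$$\eta=\operatorname{dist}\big(v,\ \{\lambda\tau-\lambda'\tau':\lambda,\lambda'\ge0\}\big).$$

**Lemma 2** (One weight for two halves). If $\|\nu\|\le\alpha/4$ and $\|v\|\le\alpha/4$, then every sequence of arms satisfies
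$$2\,CPR(T)+1\ \ge\ \max\Big\{\frac{m\eta^2}{24},\ \eta\sqrt{\frac{mS}{48}}\Big\}.$$

To make $\eta$ large, the adversary draws a second vector $\nu'$ from the posterior of $\nu$ at the switch. It chooses $B$ so that $(\nu,h)$ and $(\nu',-h)$ give identical rewards afterwards. The single unknown sign of $h$ then carries the uncertainty of $n-1$ coordinates of $\nu$.

**Theorem 2** (Lower bounds). Let Assumption 3 hold with $k\ge1$. Let $0<\epsilon\le1/2$ and $T\ge Cd^3/\min\{\epsilon,\alpha\}^4$. For every agent, even one that knows $\Theta_0$, each of the following holds for some $\Theta_*\in\mathcal B(\Theta_0,\epsilon)$.

(i) For a fixed set of features, $\mathbb E[PR(T)]\ge c\,k\sqrt T$.

(ii) For adaptive contexts that change at most once, $\mathbb E[CPR(T)]\ge c\,d\sqrt T$.

(iii) If $k\ge3$, then for oblivious contexts that change at most once, $\mathbb E[CPR(T)]\ge c\sqrt{dkT}$.

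If moreover $k<d/2$ and $\epsilon\le\sigma/(3L)$, then on the instances in (ii) and (iii) the rule $a_t\in\arg\max_a x_{t,a}^\top\Theta_0\bar w$ has $EPR(T)=0$ surely.

The proofs are in Appendix B.

### 5.4 Local minimax regret

For $X\in\{PR,EPR,CPR\}$, let $\mathfrak R_X$ be the infimum over agents of the supremum of $\mathbb E[X(T)]$. The supremum is over $\Theta_*\in\mathcal B(\Theta_0,\epsilon)$ and over all contexts and noise satisfying Assumptions 1 and 2.

**Theorem 3** (Local minimax rates). Let Assumption 3 hold, and let
$$0<\epsilon\le\frac{\sigma}{27D^{5/2}\sqrt\iota},\qquad T\ge\frac{Cd^3}{\min\{\epsilon,\alpha\}^4}.$$
If $k=0$, then $\mathfrak R_{PR}=\mathfrak R_{EPR}=\mathfrak R_{CPR}=0$. If $k\ge1$, then
$$c\,k\sqrt T\le\mathfrak R_{PR}\le\mathfrak R_{EPR}\le C\,k\,\iota\sqrt T,\qquad c\,d\sqrt T\le\mathfrak R_{CPR}\le C\,d\,\iota\sqrt T,$$
and MOL-AP attains both upper bounds simultaneously.

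**Discussions of Theorem 3.** The conditioning of $\Theta_0$ affects only the admissible radius and horizon, and does so polynomially. The rates depend on $\Theta_0$ only through its rank. For example, take the $L=d-1$ orthogonal objectives $\theta_0^{(\ell)}=e_\ell/2$, the largest admissible $\epsilon$, and $T=d^{14}$ with $d$ large. Then $\mathfrak R_{EPR}=O(\sqrt T\log d)$, while $\mathfrak R_{CPR}=\Omega(d\sqrt T)$. Adding the objective $e_d/2$ makes both zero.

## 6 Discussions

The factor $d^{3/2}$ in the bound of [14] can be lowered locally to the codimension $k$, and no further. For total rewards it can be lowered to $d$, and no further, unless the objectives span the entire feature space. The two rates differ substantially when the objectives span most of that space.

Some questions remain open. For oblivious contexts and $k\ge3$, we locate the cumulative Pareto regret only between $\sqrt{dkT}$ and $d\iota\sqrt T$, up to constants. Our hard instances use exponentially many arms in $d$, so the dependence on a small number of arms is undetermined. We also do not know whether an efficient algorithm attains Theorem 1.

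## Appendix A. Analysis of MOL-AP

### A.1 Proof of Lemma 1

We drop the index $t$, except in $\beta_t$. On $\mathcal E$ we have $\bar\theta\in\mathcal H$. By Cauchy–Schwarz, every mixture $\beta$ and all $\theta,\theta'\in\mathcal H$ satisfy
$$\|(\hat\Theta-\Theta_*)^\top x_\beta\|_\infty\le b_\beta,\qquad |x_\beta^\top(\theta-\theta')|\le2b_\beta.\tag{3}$$
Call $\theta\in\mathcal H$ a *witness* of $\beta\in\mathcal Z$ if $\beta$ maximizes $F(\cdot,\theta)$.

**(a)** Let $\theta$ be a witness of $\beta_t$. The inequality $F(\beta_t,\theta)\ge F(\tilde a,\theta)$ reads
$$2\rho\|\hat\Theta^\top z\|_\infty\le2z^\top\theta+\rho(b_{\beta_t}-b_{\tilde a}).$$
The choice of the anchor gives $2z^\top\tilde\theta+\rho(b_{\beta_t}-b_{\tilde a})\le0$. Combining these with (3),
$$\rho\|\hat\Theta^\top z\|_\infty\le z^\top(\theta-\tilde\theta)\le2\bar b .$$
Using (3) again, $\|\Theta_*^\top z\|_\infty\le2\bar b/\rho+\bar b\le3\bar b/\rho$.

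**(b)** Let $\beta^*$ maximize $F(\cdot,\bar\theta)$, so that $\beta^*\in\mathcal Z$. By the choice of the partner, the features of any two members of $\mathcal Z$ are within $4\|z\|_{W^{-1}}$ in the norm $\|\cdot\|_{W^{-1}}$. Hence, for $\beta\in\mathcal Z$ with witness $\theta$,
$$F(\beta^*,\bar\theta)-F(\beta,\bar\theta)\le(x_{\beta^*}-x_\beta)^\top(\bar\theta-\theta)\le8c_2\|z\|_{W^{-1}}=:\zeta.\tag{4}$$

Now write $F(\beta,\bar\theta)=\min_{\|\lambda\|_1\le\rho}\Phi(\beta,\lambda)$, where
$$\Phi(\beta,\lambda)=x_\beta^\top\bar\theta+\rho b_\beta+\lambda^\top\hat\Theta^\top(x_\beta-x_{\tilde a})$$
is affine in each argument. The minimax theorem gives $\lambda^*$ with $\|\lambda^*\|_1\le\rho$ and $\max_\beta\Phi(\beta,\lambda^*)=F(\beta^*,\bar\theta)$. By (4),
$$\Phi(a,\lambda^*)\le\Phi(\beta,\lambda^*)+\zeta\qquad\text{for all }a\in\mathcal A,\ \beta\in\mathcal Z.$$

Put $w=\bar w+\lambda^*$. By (3), every mixture $\beta$ satisfies
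$$w^\top\mu_\beta\ \le\ \Phi(\beta,\lambda^*)+\lambda^{*\top}\hat\Theta^\top x_{\tilde a}\ \le\ w^\top\mu_\beta+2\rho b_\beta .$$
Therefore $\max_aw^\top(\mu_a-\mu_\beta)\le\zeta+2\rho b_\beta$ for all $\beta\in\mathcal Z$. Averaging over $\beta\in\{\tilde a,\beta_t\}$ gives $\mathbb E_t[g_t(w)]\le\zeta+2\rho\bar b$. Since $\rho\le1/(2L)$, the vector $w$ is positive and $\|w\|_1\ge1/2$. Normalizing $w$ proves (b).

**(c)** For $\beta\in\mathcal Z$ with witness $\theta$, the choice of the anchor and (3) give
$$\max_ax_a^\top\bar\theta\le F(\tilde a,\tilde\theta)\le F(\tilde a,\theta)+2b_{\tilde a}\le F(\beta,\theta)+2b_{\tilde a}\le x_\beta^\top\bar\theta+3b_\beta+2b_{\tilde a}.$$
Average over $\beta\in\{\tilde a,\beta_t\}$ and use $b_{\tilde a}\le2\bar b$. ∎

### A.2 Proof of Theorem 1

**Confidence sets.** We have $\log\det V_t\le d\iota$ for $t\le T+1$. Proposition 1 with failure probability $1/(LT)$ gives, for each objective, a radius of at most $1+\sqrt{3d\iota}\le c_1$.

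For the second regression, write $y_t=s_tx_{t,a_t}^\top\bar\theta+s_t\bar w^\top\xi_t$. The first term lies in $[-1,1]$ and has conditional mean $z_t^\top\bar\theta$, so its centered version is $1$-sub-Gaussian by Hoeffding's lemma. Given also $s_t$ and $a_t$, the second term is $1$-sub-Gaussian by Jensen's inequality. Thus $y_t-z_t^\top\bar\theta$ is conditionally $\sqrt2$-sub-Gaussian.

Apply Proposition 1 to the responses $y_t-z_t^\top\theta^\circ$, with regularizer $\epsilon^{-2}$ and failure probability $1/T$. The radius is at most $1+\sqrt{2\Gamma_t+4\iota}\le c_{2,t}$. Hence $\mathbb P(\mathcal E^c)\le2/T$. Each gap is at most $2$, so $\mathcal E^c$ contributes at most $4$ to either expected sum of conditional gaps.

**Widths.** Jensen's inequality and Proposition 1 give
$$\mathbb E\sum_t\bar b_t^2\le\mathbb E\sum_tb_{t,a_t}^2\le18d^2\iota^2,\qquad \mathbb E\sum_t\bar b_t\le\sqrt{18}\,d\iota\sqrt T.\tag{5}$$
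By (1) and Lemma 1(c), $\mathbb E[CPR(T)]\le7\sqrt{18}\,d\iota\sqrt T+4\le33d\iota\sqrt T$.

**Effective dimension.** Put $\Gamma=\Gamma_{T+1}$ and $\sigma_1=26D^{5/2}\sqrt\iota\,\epsilon$. Let $f_1,\dots,f_d$ be an orthonormal eigenbasis of $\Theta_*\Theta_*^\top$, in decreasing order of eigenvalue. Hadamard's inequality gives
$$\Gamma\le\sum_{i=1}^d\log\Big(1+\epsilon^2\sum_t(f_i^\top z_t)^2\Big)\le k\iota+\frac{\epsilon^2}{\sigma_1^2}\sum_t\|\Theta_*^\top z_t\|^2 .$$
Here we used $\log(1+x)\le x$ for $i\le d-k$, and $\|z_t\|\le1$ for the other indices. By Lemma 1(a) and (5),
$$\mathbb E[\Gamma\,\mathbf 1_{\mathcal E}]\le k\iota+\frac{\epsilon^2}{\sigma_1^2}\cdot36LD^2\cdot18d^2\iota^2\le(k+1)\iota .$$

**Summation.** By Cauchy–Schwarz and Proposition 1,
$$\sum_tc_{2,t}\|z_t\|_{W_t^{-1}}\le2\sqrt{\Gamma+3\iota}\,\sqrt{2T\Gamma}\le2\sqrt2\,(\Gamma+3\iota)\sqrt T.$$
Lemma 1(b) and (5) now yield
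$$\mathbb E[EPR(T)]\le46(k+4)\iota\sqrt T+9\iota\sqrt T+4\le46(k+5)\iota\sqrt T.\qquad∎$$

### A.3 Proof of Corollary 1

After the warm-up, take $\theta^\circ=\hat\Theta_t\bar w$ and $\epsilon=c_1\gamma^{-1/2}T^{-1/4}$. This hint is valid with probability at least $1-1/T$. The condition on $T$ gives $26D^{5/2}\sqrt\iota\,\epsilon\le\sigma_*$, and in particular $\epsilon\le1$. Start MOL-AP afresh and apply Theorem 1. The warm-up and the failure event add at most $2\lceil\sqrt T\rceil+2$. ∎

## Appendix B. Proofs of the lower bounds and of Theorem 3

### B.1 Proof of Theorem 2(i)

Use the coordinates and noise of Section 5.3, which make sense for every $k\ge1$. Take $\nu=0$ and $h\in\{\pm\sqrt{k/T}\}^k$, so that $\|h\|=k/\sqrt T\le\epsilon$. Take the features $\{0\}\times\{\pm1/\sqrt k\}^k$.

All objectives give the same reward on these arms, so the Pareto regret equals the scalar regret. After rescaling, this is the problem of Proposition 2 with play restricted to the vertices of the cube. Hence $\mathbb E[PR(T)]\ge e^{-2}k\sqrt T/8$ for some $h$. ∎

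**The rank alone does not suffice.** Let $L=d$ and $T\ge4d^2$. Take the features $\{\pm2\sqrt{d/T}\}^d$, the same noise in all objectives, and
$$\Theta_*=\kappa I+\psi\mathbf 1^\top,\qquad \kappa=\frac1{4\sqrt d},\qquad \psi\in\{\pm2\kappa\}^d.$$
The number $\kappa+\mathbf 1^\top\psi$ is an odd multiple of $\kappa$, so the Sherman–Morrison formula gives $\|\Theta_*^{-1}\|\le12d^{3/2}$. The known term $\kappa I$ changes each gap by at most $T^{-1/2}$. Proposition 2 therefore gives $\mathbb E[PR(T)]\ge(e^{-2}d/8-1)\sqrt T$ for some $\psi$, although $\Theta_*$ has full rank.

### B.2 Proof of Lemma 2

Let $w$ attain the minimum for $CPR(T)$ in (1). Put $p=Uw+\nu$ and $q=p-v$. Since $\alpha\le\|Uw\|\le1/2$, both vectors are nonzero and have norm at most $1$, and $\|q\|\le2\|p\|$. Let $\hat p,\hat q$ be their normalizations.

For a unit vector $u$ we have $\|p\|-u^\top p=\frac12\|p\|\,\|u-\hat p\|^2$. In particular, the net contains a point with $u^\top p\ge\|p\|-1/(2T)$. The same holds for $q$. Hence
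$$2\,CPR(T)+1\ \ge\ G:=\frac{\|p\|}2\sum_{t=1}^m\|u_t-\hat p\|^2+\frac{\|q\|}2\sum_{t=m+1}^{2m}\|u_t-\hat q\|^2 .$$
The definition of $\tau$ gives $G\ge\|p\|S/2$. It also gives
$$m\|\hat p-\tau\|^2\le2\sum_{t\le m}\|u_t-\hat p\|^2+2S\le4\sum_{t\le m}\|u_t-\hat p\|^2,$$
and likewise for $\hat q$ and $\tau'$. Thus
$$\|p\|\,\|\hat p-\tau\|^2+\|q\|\,\|\hat q-\tau'\|^2\le8G/m.$$

Compare $v=p-q$ with the point $\|p\|\tau-\|q\|\tau'$. By the triangle and Cauchy–Schwarz inequalities,
$$\eta^2\le\big(\|p\|\,\|\hat p-\tau\|+\|q\|\,\|\hat q-\tau'\|\big)^2\le(\|p\|+\|q\|)\frac{8G}m\le\frac{24\|p\|G}m .$$
The first bound follows from $\|p\|\le1$, and the second from $\|p\|S\le2G$. ∎

### B.3 Proof of Theorem 2(ii) and (iii)

If $k\ge d/2$, both parts follow from (i) and $PR\le CPR$. Assume $k<d/2$, so that $n>k$ and $n\ge2$. Use the features (2). Put $j=n-1$ for part (ii) and $j=k-2$ for part (iii), and define
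$$\delta=\tfrac14\min\{\epsilon,\alpha\},\qquad s^2=\sqrt{\frac n{mj}},\qquad A=\frac1{s^2}+\frac Sn .$$

Draw $\nu\sim\mathcal N(0,s^2I_n)$. The assumption on $T$ ensures $ns^2\le\delta^2/16$, so $\mathbb P(\|\nu\|>\delta)\le1/16$. The interaction is well defined for every value of $\nu$, and we discard large values at the end.

Let $\mathcal D$ consist of the agent's entire random seed and the arms and rewards of the first $m$ rounds. In such a round the agent observes, apart from known terms, only $u_t^\top\nu/2$ plus standard Gaussian noise. The law $\pi$ of $\nu$ given $\mathcal D$ is therefore Gaussian with precision matrix
$$P=s^{-2}I+\tfrac14\sum_{t\le m}u_tu_t^\top.$$
It can be computed from the arms and rewards alone. After the switch, the rewards depend on $(\nu,h)$ only through $\nu-Bh$.

We will use the fact that conditioning a Gaussian vector on some coordinates leaves the other coordinates Gaussian, with precision equal to the corresponding principal submatrix. In each case we choose $h$ and $B$ so that
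$$\mathbb P\Big(\|\nu\|\le\delta,\ \ \|h\|\le\delta,\ \ \eta^2\ge\frac j{256A}\Big)\ge\frac18.\tag{6}$$

**Adaptive contexts.** Before the first round, draw $h=\pm\delta e_1$ with an independent uniform sign. After round $m$, the adversary draws a fresh sample $\nu'$ from $\pi$ and sets
$$v_0=\frac{\nu-\nu'}2,\qquad B=\begin{cases}v_0h^\top/\delta^2&\text{if }\|v_0\|\le\delta,\\0&\text{otherwise.}\end{cases}$$
Then $\|B\|\le1$, and $v=v_0$ in the first case.

Given $\mathcal D$, the vector $v_0$ is Gaussian with precision $2P$. Let the columns of $Q\in\mathbb R^{n\times j}$ be an orthonormal basis of $\tau^\perp$. Given also $\tau^\top v_0$, the vector $Q^\top v_0$ has precision $2Q^\top PQ$, whose trace is
$$\frac{2j}{s^2}+\frac12\sum_{t\le m}\|Q^\top(u_t-\tau)\|^2\le\frac{2j}{s^2}+\frac S2\le2jA.$$
The vectors $\nu$ and $\nu'$ have the same marginal law. By Lemma 3, the event
$$\mathcal G=\Big\{\|\nu\|\le\delta,\ \ \|\nu'\|\le\delta,\ \ \|Q^\top v_0\|^2\ge\frac j{256A}\Big\}$$
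has probability at least $1/2-1/8=3/8$. On $\mathcal G$ we have $v=v_0$.

Condition on $\mathcal D$ and on the noise variables of the later rounds. Then $\nu,\nu',h$ are independent, the first two have law $\pi$, and $h$ is symmetric. The map
$$(\nu,\nu',h)\mapsto(\nu',\nu,-h)$$
therefore preserves their joint law. It also preserves $\mathcal G$ and $B$. On $\mathcal G$ it preserves $\nu-Bh=(\nu+\nu')/2$, and hence every later context, reward and arm.

So on $\mathcal G$ the map fixes $\tau'$ and sends $v$ to $-v$. Consequently, with probability at least $3/16$, the event $\mathcal G$ occurs and $\langle Q^\top v,Q^\top\tau'\rangle\ge0$. In that case, for all $\lambda,\lambda'\ge0$,
$$\|v-\lambda\tau+\lambda'\tau'\|\ge\|Q^\top v+\lambda'Q^\top\tau'\|\ge\|Q^\top v\|.$$
This proves (6).

**Oblivious contexts.** Before the first round, draw $h\sim\mathcal N(0,s^2I_k)$, and let the columns of $B$ be $k$ distinct standard basis vectors of $\mathbb R^n$ chosen uniformly. Take $\nu,h,B$ independent. Then $B^\top B=I$, $\mathbb E[BB^\top]=(k/n)I$, and $B$ is independent of $\mathcal D$. Since $k\le3j$, Markov's inequality shows that with probability at least $1/2$,
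$$\sum_{t\le m}\|B^\top(u_t-\tau)\|^2\le\frac{6jS}n.\tag{7}$$

Condition on $\mathcal D$, on $B$, on $\phi=\nu-Bh$, and on the later noise variables. These determine all arms played and whether (7) holds. The conditional density of $h$ is proportional to $\pi(\phi+Bh)\exp(-\|h\|^2/(2s^2))$. It is Gaussian with precision
$$2s^{-2}I+\tfrac14\sum_{t\le m}B^\top u_tu_t^\top B.$$

Choose $Q\in\mathbb R^{k\times j}$ with orthonormal columns orthogonal to $B^\top\tau$ and $B^\top\tau'$. The contraction $Q^\top B^\top$ annihilates $\tau$ and $\tau'$ and sends $v$ to $Q^\top h$. Hence $\eta\ge\|Q^\top h\|$.

Condition further on the two remaining coordinates of $h$. If (7) holds, the precision of $Q^\top h$ has trace at most $2j/s^2+3jS/(2n)\le2jA$. By Lemma 3, $\eta^2\ge j/(256A)$ with total probability at least $1/4$. The events $\|\nu\|>\delta$ and $\|h\|>\delta$ each have probability at most $1/16$. This proves (6).

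**Conclusion.** On the event in (6), Lemma 2 applies, because $\|v\|\le\|h\|\le\delta$.

- If $S/n\le s^{-2}$, then $\eta^2\ge js^2/512$, so $m\eta^2/24\ge\sqrt{mnj}/12288$.
- If $S/n>s^{-2}$, then $\eta^2\ge jn/(512S)$, so $\eta\sqrt{mS/48}\ge\sqrt{mnj/24576}$.

In both cases $2\,CPR(T)+1\ge\sqrt{mnj}/12288$. Since $CPR(T)\ge0$ always, and $T$ exceeds a large constant,
$$\mathbb E\big[CPR(T)\,\mathbf 1\{\|\nu\|\le\delta,\ \|h\|\le\delta\}\big]\ge c\sqrt{njT}.$$
Some fixed $(\nu,h)$ with both norms at most $\delta$ therefore gives expected regret at least $c\sqrt{njT}$. In the oblivious case we fix $B$ as well. The resulting $\Theta_*$ lies in $\mathcal B(\Theta_0,\epsilon)$. Finally, $nj\ge d^2/8$ in part (ii), and $nj\ge dk/6$ in part (iii).

**Zero effective Pareto regret.** In either half, the mean vector of arm $u$ is $\frac12U'^\top u$. Here $U'$ is obtained by adding $\nu$, or $\nu-Bh$, to each column of $U$. These shifts have norm at most $2\delta\le\epsilon$. The stated rule maximizes $u^\top U\bar w$. By Lemma 4, it is exactly optimal for a positive weight in each half, so $EPR(T)=0$ by (1). ∎

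**Independent noise.** If the objectives have independent standard Gaussian noise, their average reward is a sufficient statistic with noise variance $1/L$. For $k<d/2$, the same proof with $A=s^{-2}+LS/n$ and $s^2=\sqrt{n/(Lmj)}$ gives (ii) and (iii) divided by $\sqrt L$. The statement on zero effective Pareto regret is unchanged.

### B.4 Proof of Theorem 3

Since $\sigma\le\sqrt L/2$, the hypothesis implies $\epsilon\le\min\{1/2,\sigma/(3L)\}$.

If $k=0$, apply Lemma 4 with $U=\Theta_0$ and $U'=\Theta_*$. Maximizing $x_{t,a}^\top\Theta_0\bar w$ is then optimal for one fixed positive weight in all rounds, so $CPR(T)=0$.

If $k\ge1$, the lower bounds are Theorem 2. For the upper bounds, the hint $\theta^\circ=\Theta_0\bar w$ is valid. By Weyl's inequality, $\Theta_*$ has $d-k$ singular values that are at least $\sigma-\sqrt L\,\epsilon\ge26D^{5/2}\sqrt\iota\,\epsilon$. Theorem 1 applies. ∎

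## Appendix C. Additional technical tools

**Proposition 1** (Theorem 2 and Lemma 11 of [1]). Let $y_t=z_t^\top\theta+\xi_t$, where $z_t$ is predictable with $\|z_t\|\le1$ and $\xi_t$ is conditionally $R$-sub-Gaussian. For $\lambda\ge1$, put
$$M_t=\lambda I+\sum_{i<t}z_iz_i^\top,\qquad \hat\theta_t=M_t^{-1}\sum_{i<t}z_iy_i.$$
With probability at least $1-\delta'$, for all $t$,
$$\|\hat\theta_t-\theta\|_{M_t}\le R\sqrt{\log\det(M_t/\lambda)+2\log(1/\delta')}+\sqrt\lambda\,\|\theta\|.$$
Moreover, $\sum_{t\le T}\|z_t\|^2_{M_t^{-1}}\le2\log\det(M_{T+1}/\lambda)$ always holds.

**Proposition 2** (Theorem 24.1 of [12]). Consider a single-objective linear bandit with actions $[-1,1]^k$ and standard Gaussian noise. Every agent has expected regret at least $e^{-2}k\sqrt T/8$ for some parameter in $\{\pm T^{-1/2}\}^k$.

**Lemma 3.** Let $Y$ be Gaussian in $\mathbb R^j$, with any mean and with a precision matrix of trace at most $2jA$. Then $\mathbb P\big(\|Y\|^2\ge j/(256A)\big)\ge1/2$.

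*Proof.* At least $j/2$ eigenvalues of the precision matrix are at most $4A$. The corresponding coordinates of $Y$ have standard deviation at least $1/(2\sqrt A)$. Each has absolute value below $1/(8\sqrt A)$ with probability at most $1/(2\sqrt{2\pi})<1/4$. By Markov's inequality, with probability at least $1/2$, at most half of them are that small. In that case $\|Y\|^2\ge(j/4)/(64A)$. ∎

**Lemma 4.** Let $U\in\mathbb R^{n\times L}$ have rank $n$ and smallest singular value $\sigma$. Let each column of $U'$ be within $\epsilon\le\sigma/(3L)$ of the corresponding column of $U$. Then $U\bar w=U'w$ for some $w$ with positive entries.

*Proof.* The $n$-th singular value of $U'$ is at least $\sigma-\sqrt L\,\epsilon\ge2\sigma/3$. Put $w=\bar w+U'^{+}(U-U')\bar w$, where $U'^+$ is the pseudoinverse. Then $U'w=U\bar w$, and $\|w-\bar w\|\le3\epsilon/(2\sigma)\le1/(2L)$. ∎
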